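# Exact Sample Size Exponents for Dynamic Treatment Regimes under Conditionally Independent Nonadherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of patients needed to learn a dynamic treatment regime grows with the number of stages, $K$, when the treatments taken are recorded imperfectly. The outcome is bounded and is otherwise unmodelled. We assume that treatments and records take finitely many values, that records are nondifferential and satisfy a rank condition, and that adherence and recording depend on the past only through finitely many observed strata. Records may combine prescriptions, self-reports and stagewise validation, and the target adherence may be perfect, improved or unchanged. For a known mechanism without covariates, we find the exact exponential rate of the minimax error for estimating a value from $b^K$ patients. The rate is the highest level at which a hyperplane section of a polynomial hull connects two convex sets, both determined by a single stage. There is a critical base $b^*$: above it the error decays exponentially, and below it no method asymptotically improves on ignoring the data. With time-varying covariates, the largest such base is the threshold for vanishing regret over finite classes of regimes that contain the static regimes and have subexponential log-cardinality. A validation sample of size polynomial in $K$ can replace knowledge of the mechanism in this result. The threshold has a closed form when the target is perfect adherence. We also characterize when unbiased correction for nonadherence attains the critical base.

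## 1 Introduction

A dynamic treatment regime (DTR) recommends a treatment at each of $K$ stages on the basis of a patient's history (Murphy, 2003; Robins, 2004). The data used to choose a regime usually show what patients were prescribed, or what they say they took. Spicker, Wallace and Yi (2025) showed that treating such records as the truth generally leads to a suboptimal regime, and they modified G-estimation to remove the bias. Their motivation was that adherence after a study may differ from adherence within it, and may itself be improved by intervention. Their guarantees hold for fixed $K$ and require correctly specified parametric contrasts.

This leaves open how much the data can say without such a model. Adherence is decided dose by dose, so $K$ is naturally large. Even with exact records, model-free evaluation then requires exponentially many patients, and the exponent for importance sampling is a Kullback–Leibler divergence (Chatterjee and Diaconis, 2018). We ask what replaces that divergence when the true treatments are hidden, and whether removing the bias is the best use of the data.

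Work on hidden treatments has concentrated on identification and root-$n$ inference. Hu (2008) and Zhou and Tchetgen Tchetgen (2024) treat a single stage, and Bian, Zhou and Cui (2026) treat stationary Markov decision processes. Sakaguchi (2024) gives regret bounds with explicit dependence on the horizon when treatments are recorded exactly. Grand-Clément and Pauphilet (2022) study planning under imperfect adherence. To our knowledge, no earlier work gives the sample size exponent for a general adherence and recording mechanism.

We find this exponent under three conditions. Adherence and recording depend on the past only through finitely many observed strata, the records are nondifferential, and a rank condition holds. Treatments and records are finite-valued and the outcome is bounded. No symmetry is assumed and nonadherence need not be rare.

Theorem 1 gives the exact exponential rate of the minimax error for a known mechanism without covariates, allowing adaptive designs. Theorem 2 shows that the resulting threshold is sharp. Theorem 3 gives the threshold for learning an optimal DTR with time-varying covariates, within a finite class of regimes that is not too large. Theorem 4 determines when unbiased correction is optimal. With a fixed design, it is optimal for learning the best regime under perfect adherence. It is exponentially inefficient for evaluating any target that has full support and differs from the treatment distribution in the study.

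Our starting point is the duality between linear estimators and two-point lower bounds (Donoho, 1994; Juditsky and Nemirovski, 2009). That duality leaves an optimization problem whose size grows with $K$, and our main task is to evaluate its limit. Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2020) used one complex variable to solve related problems in population recovery. Our upper bound is a Cousin-type splitting, related to the separation theorems for carriers of analytic functionals of Martineau (1963) and Kiselman (1965).

## 2 Methodology

### 2.1 Dynamic Treatment Regimes with Nonadherence

At stage $j=1,\dots,K$ a patient has covariates $X_j$ in a standard Borel space, is prescribed $A_j^*$, takes $A_j$, and may report $A_j^{**}$. The true treatment lies in a finite set $\mathcal A$ with at least two elements, which may include levels of partial adherence. The set of possible prescriptions is also finite.

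We write $O_j$ for the *record*, meaning everything observed about treatment at stage $j$. It takes values in a finite set $\mathcal O$. Examples are $A_j^*$, the pair $(A_j^*,A_j^{**})$, or either of these together with $A_j$ at randomly validated stages. We observe the covariates, the records and a final outcome $Y\in[0,1]$ for $n$ independent patients. An overbar denotes a history.

**Condition 2.1.** A known function maps $X_j$ onto a finite set of strata, giving $S_j$. Conditional on $\bar X_j$ and on all earlier treatments and records, $(A_j,O_j)$ has law $P_{S_j}$.

The laws $P_s$ are fixed as $K$ grows. They describe prescribing, adherence and reporting jointly, so a report may depend on the prescription as well as on the truth.

**Condition 2.2.** Conditional on everything that precedes it, $X_{j+1}$ has a law that depends only on $(\bar X_j,\bar A_j)$. The same holds for $Y$ when $j=K$.

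These conditional laws, and the law of $X_1$, are unknown and unrestricted. In particular, they need not be Markov.

A regime $d$ prescribes $d_j(\bar X_j)$ at stage $j$. The analyst specifies the adherence under which regimes are to be compared: a patient in stratum $s$ who is prescribed $a^*$ takes a treatment with law $q_{s,a^*}$. The value $V(d)$ is the mean outcome when each $A_j$ is drawn in this way and the laws in Condition 2.2 are unchanged. This is the g-formula of Robins (1986). Point masses $q_{s,a^*}=\delta_{a^*}$ give the treatment efficacy targeted by Spicker, Wallace and Yi. The study's own adherence rates give the intention-to-treat value.

### 2.2 The Homogeneous Problem

We first study a problem without covariates, in which we also allow the investigator to design the study. At each stage the investigator selects a *protocol* $z$ from a finite set $\mathcal Z$. The pair $(A_j,O_j)$ is then drawn afresh from a known law $P_z$. A protocol might be a choice of prescription. An observational study, or a trial with fixed randomization probabilities, has a single protocol.

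Patients are enrolled in sequence. Each choice of protocol may be randomized and may use everything observed so far. Given the past, $Y$ has an unknown law that depends only on $\bar A=(A_1,\dots,A_K)$.

Fix a law $q$ on $\mathcal A$, and let $V$ be the mean outcome when $\bar A\sim q^{\otimes K}$. For $b>1$ and $n=\lceil b^K\rceil$, the minimax error is

$$R_K(b)=\inf\sup E|\widehat V-V|.$$

The infimum is over designs and estimators, and the supremum is over outcome laws. The constant estimator $1/2$ shows that $R_K(b)\le1/2$.

For $x\in\mathbb C^{\mathcal A}$ define

$$\ell(x)=\sum_a q(a)x_a,\qquad \|x\|^2=\max_{z\in\mathcal Z}E_z\big|E_z[x_A\mid O]\big|^2 .$$

**Condition 2.3.** If $\|x\|=0$ then $x=0$.

With a single protocol, $\|x\|^2=x^*Gx$, where

$$G_{aa'}=E[P(A=a\mid O)\,P(A=a'\mid O)].$$

The condition then says that $G$ is nonsingular. For a binary treatment, this means that the record is not independent of the treatment.

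## 3 Sample Size Exponents with Nonadherence

### 3.1 The Minimax Error

Define two compact convex sets,

$$\mathbb D=\{x:\max_a|x_a|\le1\},\qquad B_b=\{x:b\|x\|^2\le1\}.$$

Let $\Gamma_b$ be the *polynomial hull* of their union. It consists of the points $x$ such that $|h(x)|\le\max_{\mathbb D\cup B_b}|h|$ for every polynomial $h$ on $\mathbb C^{\mathcal A}$. Set

$$\tau(b)=\sup\big\{t\ge0:\ \text{some connected subset of }\Gamma_b\cap\{\ell=t\}\text{ meets both }\mathbb D\text{ and }B_b\big\}. \tag{1}$$

This quantity depends on a single stage only. It is nonincreasing in $b$ and lies in $[b^{-1/2},1]$.

**Theorem 1.** *In the homogeneous problem, under Condition 2.3, for every $q$ and every $b>1$,*

$$\lim_{K\to\infty}R_K(b)^{1/K}=\tau(b).$$

*This rate is attained by a nonadaptive design and a weighted average of the outcomes.*

To interpret (1), perturb the outcome regression by $\prod_jx_{A_j}$. This changes the value by $\ell(x)^K$. The perturbation is bounded when $x\in\mathbb D$, and it is at most at the noise level of $b^K$ patients when $x\in B_b$.

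A weighted average corresponds to a splitting $\ell^K=\Phi+\Psi$ into polynomials. The size of $\Phi$ on $\mathbb D$ measures its bias, and the size of $\Psi$ on $B_b$ measures its standard error. Along a hyperplane $\{\ell=t\}$, the derivatives of $\Phi$ and $\Psi$ agree up to sign. They are therefore small on both sets, and hence on the hull. A path within the hull from $B_b$ to $\mathbb D$ then forces an error of about $t^K$. Theorem 1 says that such paths are the only obstruction.

Define the *critical base*

$$b^*=\inf\{b>1:\tau(b)<1\}.$$

It is finite, because $B_b$ shrinks to the origin as $b$ grows.

**Theorem 2.** *In the setting of Theorem 1, $R_K(b)$ tends to zero exponentially if $b>b^*$, and $R_K(b)\to1/2$ if $1<b<b^*$.*

Thus every fixed accuracy in $(0,1/2)$ requires $\exp\{K\log b^*+o(K)\}$ patients.

### 3.2 Optimal Regime Estimation

We return to the model of Section 2.1. Let $b^*(P,q)$ denote the critical base for the single protocol $P$ and the target $q$, and put

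$$\bar b=\max_{s,a^*}\,b^*(P_s,q_{s,a^*}).$$

For a class of regimes $\mathcal D_K$, the regret of an estimated regime $\widehat d\in\mathcal D_K$ is $\max_{d\in\mathcal D_K}V(d)-V(\widehat d)$.

**Theorem 3.** *Suppose that Conditions 2.1 and 2.2 hold and that each $P_s$ satisfies Condition 2.3. Let $n=\lceil b^K\rceil$, and let $\mathcal D_K$ be finite with $\log|\mathcal D_K|\le e^{o(K)}$.*

*(a) If $b>\bar b$, some estimator has expected regret tending to zero, uniformly over covariate and outcome laws. This remains true when the $P_s$ are unknown, given an independent validation sample of $\lceil K^\kappa\rceil$ pairs $(A,O)$ from each $P_s$. Here $\kappa$ is a sufficiently large constant depending on $b$, the $P_s$ and the targets.*

*(b) Suppose that $1<b<\bar b$, that $\mathcal D_K$ contains every fixed sequence of prescriptions, and that $q_{s,a^*}$ varies with $a^*$ for some $s$. Then the minimax expected regret has a positive lower limit, even when the $P_s$ are known.*

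The size restriction admits, for example, rules with polynomially many parameters stored to polynomially many digits. The estimator in (a) does not compute a hull. It divides each patient's stages into blocks of length $O(\log K)$ and multiplies block weights. These weights come from a convex program of size polynomial in $K$.

### 3.3 Unbiased Corrections

A natural approach is to weight the records so that the effect of nonadherence cancels exactly. Define

$$b_U=\max_{x\ne0}\frac{|\ell(x)|^2}{\|x\|^2}.$$

With a single protocol, $b_U=q^\top G^{-1}q$.

**Theorem 4.** *In the setting of Theorem 1 the following hold.*

*(a) The smallest worst-case variance of an unbiased estimator of $V$, over all designs, lies between $b_U^K/(4n)$ and $b_U^K/n$.*

*(b) We have $b^*\le b_U$. Equality holds if and only if some minimizer of $\|x\|$ subject to $\ell(x)=1$ belongs to $\mathbb D$. In particular, $b^*<b_U$ whenever $q$ has full support and $b_U>1$.*

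*(c) For every $v\in\mathbb R^{\mathcal A}$, with exponentials taken coordinatewise,*

$$b^*\ge \frac{e^{2\ell(v)}}{\sup_{\theta\in\mathbb R}\|e^{(1+i\theta)v}\|^2}.$$

With a single protocol, $G\mathbf 1$ is the law of $A$, and $b_U=1$ only when $q$ equals that law. For every other target with full support, there are bases $b$ at which the minimax error vanishes exponentially while the worst-case variance of every unbiased estimator diverges exponentially. Perfect adherence behaves differently.

**Corollary 1.** *In Theorem 3, suppose that every treatment can be prescribed and that the target is perfect adherence. Let $G_s$ be the matrix $G$ for $P_s$. Then*

$$\bar b=\max_{s,a}\,(G_s^{-1})_{aa}.$$

### 3.4 Binary Treatments

Let $\mathcal A=\{0,1\}$ and take a single protocol. Write $p=P(A=1)$, identify $q$ with $q(1)$, and define the reliability of the record by

$$\rho^2=\frac{\operatorname{var}\{P(A=1\mid O)\}}{p(1-p)} .$$

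Then

$$\|x\|^2=|(1-p)x_0+px_1|^2+\rho^2p(1-p)|x_1-x_0|^2. \tag{2}$$

Prescriptions, reports and stagewise validation therefore affect the exponent only through $p$ and $\rho^2$. The threshold in Corollary 1 becomes

$$\bar b=1+\max_s\frac{\max(p_s,1-p_s)}{\rho_s^2\min(p_s,1-p_s)} .$$

**Corollary 2.** *Let $0<p,q<1$, $q\neq p$ and $\rho^2>0$. Let $\mathrm{KL}(q\|p)$ be the divergence between the two Bernoulli laws. Then*

$$\frac{e^{\mathrm{KL}(q\|p)}}{1-(1-\rho^2)\big\{\sqrt{q(1-p)}-\sqrt{p(1-q)}\big\}^2}\ \le\ b^*\ <\ 1+\frac{(q-p)^2}{\rho^2p(1-p)} .$$

For exact records the left side is the importance sampling base $e^{\mathrm{KL}(q\|p)}$. Any imperfection in the record strictly raises the critical base above that value.

For binary treatments the hull also has a planar description, which our proofs do not use. Let $u$ be the largest subharmonic function on $\mathbb C$ that lies below

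$$\min\big\{\log^+|w|,\ \log(\sqrt b\,\|(1,w)\|)\big\}.$$

For $x_0\ne0$, the point $x$ lies in $\Gamma_b$ exactly when $|x_0|e^{u(x_1/x_0)}\le1$ (see Klimek, 1991, Chapter 5). Evaluating (1) thus reduces to an obstacle problem in the plane.

## 4 Illustration

Consider a trial that prescribes treatment with probability $1/2$ at every stage and records only the prescription. Patients take a prescribed dose with probability $0.9$ and never take an unprescribed one. Then $p=0.45$ and $\rho^2=9/11$.

Learning the optimal regime under perfect adherence has critical base $\bar b\approx2.49$. Exact records would reduce it to about $2.22$.

Now consider the regime that always prescribes treatment. If adherence is to be raised to $0.95$, Corollary 2 gives $1.91<b^*<2.24$ for evaluating it. If adherence stays at $0.9$, it gives $1.64<b^*<2$. The last inequality is strict, so the intention-to-treat value can be estimated consistently from a trial in which, with high probability, nobody was assigned that regime.

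## 5 Discussion

Under our conditions, the exponential cost of nonadherence is determined by the geometry of one stage. Exact bias removal attains the threshold for learning the optimal regime under perfect adherence. For evaluation at a target with full support, it misses the threshold unless $b_U=1$.

The results are asymptotic in $K$ and leave subexponential factors undetermined. We do not have an elementary expression for $\tau(b)$ in general. The lower bounds are worst-case statements, so they measure how much a parametric contrast model or a Markov assumption contributes. They do not apply once such structure is imposed. Our conditions exclude adherence that depends on unobserved history, and our regimes do not adapt to self-reports. Both extensions remain open here.

## Appendix A: Proofs of Results

Constants $c,C>0$ do not depend on $K$ and may change between lines. We take $K\ge2$ in bounds of the form $K^C$.

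We use Cartan's extension theorem in the following form (Hörmander, 1990, Section 7.4). If $\Omega\subset\mathbb C^N$ is open and holomorphically convex, and $L$ is a complex affine subspace, then every holomorphic function on $\Omega\cap L$ extends holomorphically to $\Omega$.

A *$(b,\delta)$-splitting of degree $K$* is an identity $\ell^K=\Phi+\Psi$ between homogeneous polynomials of degree $K$, with $|\Phi|\le\delta$ on $\mathbb D$ and $|\Psi|\le\delta$ on $B_b$.

### A.1 Splittings

**Lemma 1.** *For each $0<t<\tau(b)$ there is $c>0$ such that every $(b,\delta)$-splitting of degree $K$ has $\delta\ge ct^K$.*

*Proof.* Choose $t'>t$ and a connected set $\Sigma\subset\Gamma_b\cap\{\ell=t'\}$ containing points $x'\in\mathbb D$ and $x''\in B_b$. Choose $\eta>0$ with $t'/(1+\eta)>t$.

Let $U=\mathbb D\cap B_b$, which is a neighbourhood of the origin. Each of $\mathbb D$ and $B_b$ is convex, so

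$$(\mathbb D\cup B_b)+\eta U\subset(1+\eta)(\mathbb D\cup B_b).$$

Polynomial hulls commute with translations and dilations. Hence $\Gamma_b+\eta U\subset(1+\eta)\Gamma_b$.

The set $\Sigma+\eta(\operatorname{int}U\cap\ker\ell)$ is connected and open in the hyperplane $\{\ell=t'\}$. It therefore contains a polygonal path from $x''$ to $x'$. This path lies in $(1+\eta)\Gamma_b$ and does not depend on $K$.

For $u\in U\cap\ker\ell$ we have $\partial_u\Psi=-\partial_u\Phi$. Cauchy's estimate with radius $1/K$, together with homogeneity, gives

$$|\partial_u\Phi|\le K(1+1/K)^K\delta\le eK\delta\quad\text{on }\mathbb D.$$

In the same way, $|\partial_u\Psi|\le eK\delta$ on $B_b$. The polynomial $\partial_u\Psi$ is thus bounded by $eK\delta$ on both sets, and hence on $\Gamma_b$. By homogeneity it is bounded by $eK\delta(1+\eta)^K$ on the path. Integrating along the path,

$$t'^K=\Phi(x')+\Psi(x')\le|\Phi(x')|+|\Psi(x'')|+CK(1+\eta)^K\delta\le CK(1+\eta)^K\delta .$$

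The choice of $\eta$ gives the result. ∎

For a weight $W$ that is a function of one patient's protocols and records, define the measure $\mu_W(\bar a)=E[W\,1\{\bar A=\bar a\}]$.

**Lemma 2.** *For each $t>\tau(b)$ there is $C$ such that the following hold for all $K\ge 2$.*

*(i) There is a $(b,Ct^K)$-splitting of degree $K$.*

*(ii) There are a nonadaptive random design and a real weight $W$ with*

$$EW^2\le K^Ct^{2K}b^K,\qquad \|\mu_W-q^{\otimes K}\|_1\le K^Ct^K .$$

*Proof.* (i) Choose $r>1$ with $t/r>\tau(b)$, and let $\Omega=\operatorname{int}(r\Gamma_b)$. All sufficiently small translates of a compact subset of $\Omega$ lie in $r\Gamma_b$. The same is then true of its polynomial hull, so that hull is a compact subset of $\Omega$. Hence $\Omega$ is holomorphically convex.

No component of $\Omega\cap\{\ell=t\}$ meets both $r\mathbb D$ and $rB_b$. Otherwise, dividing it by $r$ would contradict $t/r>\tau(b)$. Define a locally constant function to be one on the components that meet $r\mathbb D$ and zero on the others. Extend it to a holomorphic function $F$ on $\Omega$, taking $F=0$ if the section is empty. Put

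$$\phi=\frac{1-F}{1-\ell/t},\qquad \psi=\frac{F}{1-\ell/t}.$$

Then $\phi$ is holomorphic on $\operatorname{int}(r\mathbb D)$ and $\psi$ is holomorphic on $\operatorname{int}(rB_b)$, because each numerator vanishes on the relevant part of the hyperplane.

Let $\phi_K$ and $\psi_K$ be their Taylor terms of degree $K$ at the origin. Since $\phi+\psi=(1-\ell/t)^{-1}$ near the origin, $\phi_K+\psi_K=(\ell/t)^K$. Cauchy's formula on complex lines through the origin bounds $|\phi_K|$ on $\mathbb D$ by $\max_{\mathbb D}|\phi|$. It likewise bounds $|\psi_K|$ on $B_b$ by $\max_{B_b}|\psi|$. Take $\Phi=t^K\phi_K$ and $\Psi=t^K\psi_K$.

(ii) Let $L_z$ be the complex $L^2$ space of the record under $P_z$. Define

$$T:\mathbb C^{\mathcal A}\to\bigoplus_zL_z,\qquad (Tx)_z=E_z[x_A\mid O].$$

By Condition 2.3, $T$ is injective. The convex set $\mathcal B=\{y:b\max_z\|y_z\|_{L_z}^2\le1\}$ satisfies $T^{-1}\mathcal B=B_b$. A second application of Cartan's theorem gives a holomorphic function $\widetilde\psi$ on $\operatorname{int}(r\mathcal B)$ with $\widetilde\psi\circ T=\psi$.

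Let $k=(k_z)$ range over the vectors of nonnegative integers with sum $K$. There are $M_K\le(K+1)^{|\mathcal Z|}$ of them. Let $\widetilde\psi_k$ be the Taylor term of $\widetilde\psi$ that has degree $k_z$ in $y_z$ for every $z$. Averaging over separate phase rotations of the $y_z$ shows that $|\widetilde\psi_k|\le C$ on $\mathcal B$.

For a protocol sequence $\bar z$ with counts $k$, write

$$t^K\widetilde\psi_k(y)=E_{\bar z}\Big[w_k\prod_jy_{z_j}(O_j)\Big].$$

Here $w_k$ is the unique function of the records with this property that is symmetric among stages sharing a protocol.

If $y_z$ is uniform on the unit sphere of $L_z$, the second moment operator of $y_z^{\otimes k_z}$ is the projection onto the symmetric tensors divided by their dimension. That dimension is at most $(K+1)^{|\mathcal O|}$. On the product of the unit spheres, $|\widetilde\psi_k|\le Cb^{K/2}$. Averaging $|t^K\widetilde\psi_k|^2$ over this product therefore gives

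$$E_{\bar z}|w_k|^2\le K^Ct^{2K}b^K.$$

The design draws $k$ uniformly and arranges the protocols in uniformly random order. The weight $M_Kw_k$ then has the required second moment. Its measure $\mu$ is invariant under permutations of the stages, and

$$\sum_{\bar a}\mu(\bar a)\prod_jx_{a_j}=t^K\sum_k\widetilde\psi_k(Tx)=\Psi(x).$$

Hence $\|q^{\otimes K}-\mu\|_1$ is the sum of the moduli of the coefficients of $\Phi$. There are at most $(K+1)^{|\mathcal A|}$ coefficients, and each is at most $Ct^K$ by Cauchy's formula on $\mathbb D$. Take $W=\operatorname{Re}(M_Kw_k)$. ∎

### A.2 Proof of Theorem 1

For $f:\mathcal A^K\to\mathbb C$, let $Qf$ denote its mean under $q^{\otimes K}$. Define

$$\|f\|_K^2=\max_{\bar z}E_{\bar z}\big|E_{\bar z}[f(\bar A)\mid\bar O]\big|^2,$$

$$\omega_K(b)=\max\big\{|Qf|:\ \|f\|_\infty\le1,\ b^{K/2}\|f\|_K\le1\big\}.$$

By rotating the phase, taking real parts and averaging over permutations, we may take the maximizer to be real and symmetric with $Qf\ge0$.

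**Lemma 3.** *(i) There is a $(b,\omega_K(b))$-splitting of degree $K$.*

*(ii) If $f$ is real and symmetric with $\|f\|_\infty\le1$, then*

$$R_K(b)\ge\tfrac12|Qf|\big(1-\sqrt{2nM_K}\,\|f\|_K\big).$$

*Proof.* (i) By the Hahn–Banach theorem, $Q=\alpha+\beta$ for linear functionals that satisfy

$$|\alpha f|\le\omega_K(b)\|f\|_\infty,\qquad |\beta f|\le\omega_K(b)\,b^{K/2}\|f\|_K.$$

Apply them to $f=\prod_jx_{a_j}$, for which $Qf=\ell(x)^K$ and $\|f\|_K=\|x\|^K$.

(ii) Consider Bernoulli outcomes with means $\{1\pm f(\bar A)\}/2$. The two values differ by $|Qf|$.

Under any design, a patient's true treatments are independent given the protocols and records, with laws $P_{z_j}(\cdot\mid o_j)$. Let $g$ be the resulting conditional mean of $f$.

Generate the patient's records by reading from one independent list for each protocol. By symmetry, $g=g_k$, where $k$ is the realized vector of protocol counts and $g_k$ is computed from the first $k_z$ entries of each list. Under any adaptive rule, it follows that

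$$Eg^2\le\sum_kEg_k^2\le M_K\|f\|_K^2.$$

The Kullback–Leibler divergence of a Bernoulli law with mean $(1\pm g)/2$ from a fair coin is at most $g^2$. By the chain rule, each of the two laws of the full data has divergence at most $nM_K\|f\|_K^2$ from the law with fair-coin outcomes. Pinsker's inequality bounds the total variation distance between the two laws by $\sqrt{2nM_K}\|f\|_K$. Le Cam's two-point bound completes the proof. ∎

For the upper bound in Theorem 1, fix $t>\tau(b)$. Use $\widehat V=n^{-1}\sum_iW_iY_i$ with the design and weight of Lemma 2. Its bias and its standard deviation are each at most $K^Ct^K$.

For the lower bound, divide the maximizer in $\omega_K(b)$ by $4\sqrt{M_K}$. Since $n\le2b^K$, Lemma 3(ii) gives

$$R_K(b)\ge\frac{\omega_K(b)}{16\sqrt{M_K}}.$$

Lemmas 3(i) and 1 give $\omega_K(b)\ge ct^K$ for each $0<t<\tau(b)$. Letting $t$ approach $\tau(b)$ in both bounds proves the theorem. ∎

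### A.3 Proof of Theorem 2

The case $b>b^*$ follows from Theorem 1. For $1<b<b^*$ we construct real symmetric functions $f$ on $\mathcal A^K$ with

$$\|f\|_\infty\le1,\qquad Qf\to1,\qquad nM_K\|f\|_K^2\to0. \tag{3}$$

Lemma 3(ii) then gives the result. Fix $b<b'<b''<b^*$.

*Step 1: $\omega_k(b')$ is bounded away from zero.* Let $\eta>0$ be small, and suppose that $\omega=\omega_k(b')\le\eta/8$ for some $k$. Take the splitting $\ell^k=\Phi+\Psi$ of Lemma 3(i). For $s\ge1$ put

$$\Phi_s=\sum_{i>\eta s}\binom si\Phi^i\Psi^{s-i},\qquad\Psi_s=\ell^{ks}-\Phi_s.$$

On $\mathbb D$ we have $|\Phi|\le\omega$ and $|\Psi|\le1+\omega$. Therefore

$$|\Phi_s|\le e^{-\eta s}(1+\omega+e\omega)^s\le e^{-\eta s/2}\quad\text{on }\mathbb D.$$

On $B_{b'}$ we have $|\Psi|\le\omega$ and $|\Phi|\le C_1^k$, where $C_1=1+\sqrt{b_U}$. Therefore

$$|\Psi_s|\le C_1^{k\eta s}(1+\omega)^s\le(eC_1)^{k\eta s}\quad\text{on }B_{b'}.$$

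By homogeneity, $|\Psi_s|\le\{(b'/b'')^{1/2}(eC_1)^\eta\}^{ks}$ on $B_{b''}$. Choose $\eta$ so that the quantity in braces is below one; this choice does not depend on $k$. Letting $s\to\infty$ in Lemma 1 gives $\tau(b'')<1$, which contradicts $b''<b^*$. Hence $\omega_k(b')\ge c_0>0$ for all $k$.

*Step 2: two operations on functions.* Since $T$ is injective, for each $a$ there are functions $\lambda_{a,z}$ such that

$$x_a=\sum_zE_z[\lambda_{a,z}(O)x_A]\quad\text{for all }x.$$

Apply this identity to one argument of $f$ and use the Cauchy–Schwarz inequality. For some $C_0\ge1$ we obtain

$$\|f(a,\cdot)\|_{K-1}\le C_0\|f\|_K. \tag{4}$$

The norms multiply over tensor products, and an indicator on one stage has norm at most one. Thus (4) gives $\|1\{a_j=a\}f\|_K\le C_0\|f\|_K$. Let $k_a$ count the stages with treatment $a$. Averaging over $j$ shows that multiplication by $k_a/K$ increases $\|\cdot\|_K$ by a factor of at most $C_0$.

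*Step 3: smoothing.* In the rest of this proof, symmetric functions are written as functions of the count vector $k=(k_a)$. Distances between count vectors are in the maximum norm, and $\mathcal A_q$ is the support of $q$.

Choose $\epsilon>0$ with $C_0^{2\epsilon}b<b'$. Put $J=\lceil K^{2/3}\rceil$ and $L=\lceil\epsilon K\rceil$. Step 1 gives a real symmetric function $f_0$ on $K+J+L$ stages with

$$|f_0|\le1,\qquad Qf_0\ge c_0,\qquad \|f_0\|_{K+J+L}\le b'^{-K/2}.$$

On $K+J$ stages define $f_1(k)=Ef_0(k+N)$, where $N$ is multinomial with parameters $L$ and $q$. Then $Qf_1\ge c_0$. For large $K$ there is consequently a count vector $k^0$, supported on $\mathcal A_q$ and within $K^{3/5}$ of $(K+J)q$, such that $f_1(k^0)\ge c_0/2$.

Moving one count between two categories of $\mathcal A_q$ shifts the law of $N$ by $O(L^{-1/2})$ in total variation. This follows by conditioning on the sum of the two counts, which leaves a binomial law. Hence

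$$f_1(k)=f_1(k^0)+o(1) \tag{5}$$

uniformly over count vectors $k$ that are supported on $\mathcal A_q$ and lie within $2K^{2/5}$ of $k^0$.

*Step 4: translating.* We estimate the counts by a random device whose density is a polynomial of low degree, and use the estimate to move typical counts close to $k^0$. The device is the Fejér kernel construction underlying amplitude estimation (Brassard et al., 2002).

For a count vector $k$ with sum $K$, write $k_a=K\sin^2(\theta_a/2)$ with $\theta_a\in[0,\pi]$. Independently for each $a$, let $\varphi_a=\pm\theta_a+\xi_a$ modulo $2\pi$. Here the sign is fair and $\xi_a$ has the Fejér density of degree $J$ on $[-\pi,\pi]$. The density of $\varphi_a$ is

$$\frac1{2\pi}\sum_{|m|\le J}\Big(1-\frac{|m|}{J+1}\Big)\cos(m\varphi_a)\cos(m\theta_a).$$

Each $\cos(m\theta_a)$ is a Chebyshev polynomial in $1-2k_a/K$. The density is therefore a polynomial of degree at most $J$ in $k_a/K$, and the moduli of its coefficients sum to at most $C^J$.

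Put $\widehat k_a=K\sin^2(\varphi_a/2)$. The Fejér density satisfies $P(|\xi_a|>u)\le C/(Ju)$. Taking $u=K^{-5/8}$ shows that, with probability $1-o(1)$ uniformly in $k$,

$$|\widehat k_a-k_a|\le K^{3/8}\quad\text{and}\quad|\widehat k_a^{1/2}-k_a^{1/2}|\le K^{-1/8}\quad\text{for all }a. \tag{6}$$

Call $\varphi$ *accepted* if both of the following hold:

- $\widehat k_a<1/2$ for every $a\notin\mathcal A_q$;
- some count vector $h$, with sum $J$ and supported on $\mathcal A_q$, puts $\widehat k+h$ within $K^{2/5}$ of $k^0$.

Let $h(\varphi)$ be the first such vector in a fixed ordering, and define

$$f(k)=\frac{E\big[1\{\varphi\text{ accepted}\}\,f_1(k+h(\varphi))\big]}{f_1(k^0)}.$$

Suppose that $\varphi$ is accepted and (6) holds. For large $K$, the vector $k$ is then supported on $\mathcal A_q$, and $k+h(\varphi)$ is within $2K^{2/5}$ of $k^0$. By (5),

$$f(k)=P(\varphi\text{ accepted})+o(1)\quad\text{uniformly in }k.$$

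If $k$ is supported on $\mathcal A_q$ and within $K^{3/5}$ of $Kq$, then $k^0-k$ is nonnegative for large $K$ and has sum $J$. For such $k$, (6) implies acceptance. Thus $\|f\|_\infty\le1+o(1)$ and $Qf\to1$.

Finally, $f_1(\cdot+h)$ is an average of functions obtained from $f_0$ by fixing $J+L$ arguments. The function $f$ is an integral over $\varphi$ of such functions, multiplied by the polynomial densities above. Step 2 gives

$$\|f\|_K\le C^JC_0^{L}\,b'^{-K/2}.$$

By the choice of $\epsilon$, $nM_K\|f\|_K^2\to0$. Dividing $f$ by $\max(1,\|f\|_\infty)$ gives (3). ∎

### A.4 Proof of Theorem 3

(a) Call a pair $u=(s,a^*)$ a *type*, and let $r_0$ be the number of types. Fix $\bar b<b_1<b$ and put $m=\lceil\sqrt\kappa\log K\rceil$. Let $\widehat P_s$ be the empirical law of the validation pairs, or $P_s$ itself when it is known.

*Block weights.* For each type $u$ and each length $i\in\{1,m\}$, choose $w:\mathcal O^i\to\mathbb R$ to minimize $\widehat Ew^2$ subject to

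$$|w|\le K^{\kappa/10},\qquad\|\widehat\mu_w-q_u^{\otimes i}\|_1\le2K^{-2}.$$

Hats indicate computation under $\widehat P_s^{\otimes i}$. If any of these programs is infeasible, return an arbitrary regime.

With probability tending to one, $\|\widehat P_s-P_s\|_1\le K^{-2\kappa/5}$ for all $s$. We condition on validation data with this property. For every $w$ obeying the first constraint, $\widehat Ew^2$ and $\widehat\mu_w$ are then within $mK^{-\kappa/5}$ of their true values, the latter in $\ell_1$. This is at most $K^{-2}$ for large $\kappa$ and $K$.

Apply Lemma 2 to $m$ stages, with base $b_1$ and some $t<1$. For large $\kappa$ and $K$, it gives a weight with

$$Ew^2\le b_1^m,\qquad \|\mu_w-q_u^{\otimes m}\|_1\le K^{-2}.$$

Set this weight to zero on records of probability zero. It is then bounded by $C^m$, with $C$ independent of $\kappa$, and $C^m\le K^{\kappa/10}$ for large $\kappa$. So it is feasible. For length one, Condition 2.3 provides a fixed real weight with $\mu_w=q_u$, which is also feasible.

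The selected weights therefore have true $\ell_1$ error at most $3K^{-2}$. Their true second moments are at most $2b_1^m$ for length $m$, and at most $C$ for length one.

*Patient weights.* Fix a regime $d$, and give stage $j$ the type $(S_j,d_j(\bar X_j))$. For each type $u$, let $r_u$ be the patient's number of stages of that type, modulo $m$. Make the first $r_u$ of these stages into blocks of length one. Cut the remainder, in time order, into blocks of length $m$. Let $W^d$ be the product of the block weights.

To analyse $W^d$, generate the patient from independent lists of pairs $(A,O)$, one for each type. Use further independent noise to generate the covariates and outcome. This construction is valid by Conditions 2.1 and 2.2, because the type of a stage is determined before its pair is drawn.

Fix a residue vector $r$, and divide the lists into blocks in advance according to $r$. A block is *opened* when its first entry is read. Let $W_r$ be the product of the weights of all opened blocks, using their unread entries where necessary. Let $Y_r$ equal $Y$ if the realized residues are $r$, and zero otherwise. Then

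$$W^dY=\sum_rW_rY_r.$$

The sum has $m^{r_0}$ terms, of which at most one is nonzero.

The next block to be opened is determined by the noise and by the true treatments in the blocks already opened. Given the noise and all previously opened blocks, it has its original product law. At most $mr_0$ short blocks and $K/m+r_0$ long blocks are opened. Successive conditioning gives

$$E(W^dY)^2\le m^{r_0}C^{mr_0}(2b_1^m)^{K/m+r_0}=b_1^Ke^{o(K)}.$$

Neither $Y_r$ nor the order of opening depends on the records. Thus $E[W_rY_r]$ is the iterated integral of $Y_r$ in which the true treatments of each opened block have the signed law $\mu_w$. Replacing every $\mu_w$ by the corresponding $q_u^{\otimes i}$, and summing over $r$, gives $V(d)$. At most $K$ blocks are opened, so induction on the number of blocks remaining yields

$$|E[W^dY]-V(d)|\le m^{r_0}\{(1+3K^{-2})^K-1\}\to0.$$

Both bounds are uniform in $d$ and in the unknown laws.

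*Selection.* Divide the patients into $g=\lceil8\log(K|\mathcal D_K|)\rceil$ groups of size $\lfloor n/g\rfloor$. Let $\widehat V(d)$ be the median of the group means of $W^dY$. By the Chebyshev and Hoeffding inequalities,

$$|\widehat V(d)-E[W^dY]|\le2\big\{E(W^dY)^2/\lfloor n/g\rfloor\big\}^{1/2}$$

except with probability at most $e^{-g/8}$. The right side tends to zero because $g\le e^{o(K)}$ and $b_1<b$. A union bound shows that the inequality holds for all $d\in\mathcal D_K$ with probability at least $1-1/K$. A maximizer of $\widehat V$ therefore has vanishing expected regret.

(b) Let $(s,a^*)$ attain $\bar b$. Choose a stratum $s_0$ and two prescriptions whose target laws $q'$ and $q''$ in that stratum differ. Take deterministic covariates with $S_1=s_0$ and $S_j=s$ for $j\ge2$.

Let $f$ satisfy (3) on $K-1$ stages for $P_s$ and $q_{s,a^*}$, and let $h(a)=\operatorname{sign}\{q'(a)-q''(a)\}$. Consider Bernoulli outcomes with means

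$$\{1\pm h(A_1)f(A_2,\dots,A_K)\}/2.$$

As in Lemma 3, the total variation distance between the two data laws is at most $\sqrt{2n}\|f\|_{K-1}$, which tends to zero.

Write the two values of a regime as $\{1\pm\gamma(d)\}/2$. For every regime, the two regrets sum to

$$\tfrac12\big\{\max_{\mathcal D_K}\gamma-\min_{\mathcal D_K}\gamma\big\}.$$

Consider the two static regimes that use the chosen prescriptions at stage one and $a^*$ thereafter. Their values of $\gamma$ differ by $\|q'-q''\|_1\,Qf$. Hence the larger of the two expected regrets is at least $\|q'-q''\|_1/4-o(1)$ for every estimator. ∎

### A.5 Proofs of Theorem 4 and the Corollaries

(a) By the Hahn–Banach theorem there are real functions $\lambda_z$ with

$$\ell(x)=\sum_zE_z[\lambda_z(O)x_A],\qquad\sum_z\|\lambda_z\|_{L_z}=\sqrt{b_U}.$$

Choose the protocols independently with probabilities $\pi(z)=\|\lambda_z\|_{L_z}/\sqrt{b_U}$. The weight $W=\prod_j\lambda_{z_j}(O_j)/\pi(z_j)$ satisfies $\mu_W=q^{\otimes K}$ and $EW^2=b_U^K$. This proves the upper bound.

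For the lower bound, take a real $x$ with $\|x\|=1$ and $\ell(x)=\sqrt{b_U}$. Consider Bernoulli outcomes with means $(1+\epsilon\prod_jx_{A_j})/2$ for small $|\epsilon|$. The value has derivative $b_U^{K/2}/2$ in $\epsilon$. At $\epsilon=0$, each patient contributes Fisher information

$$E\prod_jE_{z_j}[x_A\mid O_j]^2.$$

By successive conditioning, this is at most one under any design. The likelihood ratio is a polynomial in $\epsilon$ with bounded coefficients, so the Cramér–Rao inequality applies and gives the result.

(b) On $B_b$ we have $|\ell|\le(b_U/b)^{1/2}$. Hence $\tau(b)<1$ for $b>b_U$, and $b^*\le b_U$.

If a minimizer lies in $\mathbb D$, it belongs to $\mathbb D\cap B_b\cap\{\ell=1\}$ for every $1<b\le b_U$. Then $\tau(b)=1$ for all such $b$, and $b^*=b_U$.

Suppose instead that no minimizer lies in $\mathbb D$. Since $\ell(\mathbf 1)=\|\mathbf 1\|=1$, this forces $b_U>1$. Put $b=b_U$. The compact convex sets

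$$F_1=\mathbb D\cap\{\ell=1\},\qquad F_2=B_b\cap\{\ell=1\}$$

are disjoint. Some complex linear form $\lambda$ therefore maps them to disjoint compact convex subsets of the plane. The union of these images has connected complement, so it is polynomially convex by Runge's theorem.

We have $|\ell|\le1$ on $\mathbb D\cup B_b$. For any polynomial $h$, apply the definition of the hull to $h\{(1+\ell)/2\}^k$ and let $k\to\infty$. This shows that $\Gamma_b\cap\{\ell=1\}$ lies in the polynomial hull of $F_1\cup F_2$. Its image under $\lambda$ therefore lies in $\lambda(F_1)\cup\lambda(F_2)$. Consequently no connected subset of $\Gamma_b\cap\{\ell=1\}$ meets both $F_1$ and $F_2$.

The supremum in (1) is attained, because a Hausdorff limit of compact connected subsets of $\Gamma_b$ is connected. Thus $\tau(b_U)<1$. For $1<b'<b_U$, dilating both sets in (1) gives

$$\tau(b')\le(b_U/b')^{1/2}\,\tau(b_U).$$

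This is below one when $b'$ is close to $b_U$. Hence $b^*<b_U$.

If $q$ has full support, then $F_1=\{\mathbf 1\}$, and $\mathbf 1$ is a minimizer only when $b_U=1$. This proves the last assertion of (b).

(c) Let $b>b^*$. Lemma 2 gives $(b,Ct^K)$-splittings with $t<1$. For large $K$, these satisfy $|\Psi|\le2$ on $\mathbb D$ and $|\Psi(x)|\le(\sqrt b\|x\|)^K$ everywhere.

Put $\Lambda=\sup_\theta\|e^{(1+i\theta)v}\|$. Apply the three-lines theorem to $\zeta\mapsto\Psi(e^{\zeta v})$ on the strip $0\le\operatorname{Re}\zeta\le1$. It gives

$$|\Psi(e^{\sigma v})|\le2(\sqrt b\,\Lambda)^{\sigma K},\qquad0<\sigma<1.$$

For a sufficiently small fixed $\sigma$,

$$|\Phi(e^{\sigma v})|\le Ct^Ke^{\sigma\|v\|_\infty K}=o\{\ell(e^{\sigma v})^K\}.$$

Taking $K$th roots and using Jensen's inequality,

$$e^{\sigma\ell(v)}\le\ell(e^{\sigma v})\le(\sqrt b\,\Lambda)^\sigma.$$

Letting $b$ decrease to $b^*$ gives the result. ∎

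*Proof of Corollary 1.* For the target $\delta_a$ we have $b_U=(G_s^{-1})_{aa}$. The minimizer in Theorem 4(b) is the $a$th column of $G_s^{-1}$ divided by its diagonal entry. No entry of a positive definite matrix exceeds its largest diagonal entry in modulus. Hence the minimizer lies in $\mathbb D$ for the pair $(s,a)$ that maximizes $(G_s^{-1})_{aa}$, and $b^*=b_U$ for that pair. For every other pair, $b^*\le b_U$. ∎

*Proof of Corollary 2.* By (2) and the Cauchy–Schwarz inequality,

$$b_U=1+\frac{(q-p)^2}{\rho^2p(1-p)}.$$

Theorem 4(b) gives the strict upper bound.

For the lower bound, choose $v$ with $e^{2v_1}=q/p$ and $e^{2v_0}=(1-q)/(1-p)$. Then $2\ell(v)=\mathrm{KL}(q\|p)$. For $x=e^{(1+i\theta)v}$ we have $E|x_A|^2=1$, so (2) gives

$$\|x\|^2=1-(1-\rho^2)p(1-p)|x_1-x_0|^2 .$$

Since $|x_1-x_0|\ge|e^{v_1}-e^{v_0}|$, Theorem 4(c) gives the stated bound. ∎
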